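# Efficient Estimation of a Common Margin in Factor Copula Models of Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe $n$ independent vectors of dimension $m$. Their coordinates share one unknown margin $F$ and are joined by a parametric exchangeable copula with finitely many continuous latent factors. The pooled empirical cdf converges at rate $\sqrt n$, however large $m$ is. For real analytic factor copulas that satisfy identification and regularity conditions, we show that other estimators face this barrier only when the copula has a symmetry. The perturbations of $F$ that the factors can absorb form a Lie algebra of dimension at most three. With $d$ copula parameters, at most $d+3$ directions are therefore limited to the rate $\sqrt n$, and the others are estimable at the rate $\sqrt{nm}$.

For smooth functions of the copula parameter and finitely many values of $F$, we find the order and the constant of the efficiency bound as $m\to\infty$. In the fast case the constant requires one further integrability condition. A grouped likelihood estimator comes arbitrarily close to this constant, with no smoothness of $F$ and no restriction on the relative growth of $n$ and $m$. If the copula has no local or global symmetry, a fixed number of vectors suffices to estimate each $F(x)$ at rate $\sqrt m$. The Gaussian and Clayton copulas have symmetries. The one-factor Student copula has none, and five vectors are enough.

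KEY WORDS: Equal margins; Factor copula; Growing dimension; Lie algebra; Semiparametric efficiency

## 1 Introduction

Let $Z_i=(X_{1i},\dots,X_{mi})$, $i=1,\dots,n$, be independent with joint cdf $C_m(F_o(x_1),\dots,F_o(x_m);\theta_o)$. Both the common margin $F_o$ and the parameter $\theta_o\in\mathbb R^d$ are unknown. The copula has the factor form

$$C_m(u_1,\dots,u_m;\theta)=\int\prod_{j=1}^m G(u_j\mid v,\theta)\,\pi(v\mid\theta)\,dv .\tag{1}$$

Thus the coordinates of $Z_i$ are i.i.d. given a latent factor $V_i\in\mathbb R^k$. The form (1) includes the equicorrelated Gaussian and Student copulas with positive correlation, the Clayton and Gumbel copulas, and exchangeable versions of the factor copulas of Krupskii and Joe (2013) and Oh and Patton (2017). One may think of $n$ clusters of size $m$, or of a homogeneous portfolio of $m$ risks observed at $n$ dates.

Chen, Fan and Tsyrennikov (2006) showed that a parametric copula carries information about the margins. For fixed $m$ they proved that a sieve MLE extracts all of it, and they treated equal margins as a separate case. They promoted copula models as a remedy for the curse of dimensionality. However, their bounds are implicit, and their simulations, with $m\le3$, show estimation of a common margin deteriorating as positive dependence grows. This raises a basic question: **how much is an additional coordinate worth? Is the effective sample size $n$ or $nm$?**

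The natural guess is $n$. Only $n$ factors are drawn, and $F_o$ is an average over their distribution. The pooled empirical cdf has variance at least $\mathrm{Var}\{G(F_o(x)\mid V,\theta_o)\}/n$ for every $m$, which is the familiar effect of common shocks (Andrews, 2005). We show that this guess is right only for copulas with a special structure. For real analytic $G$, under the conditions stated below, we prove the following.

1. *Classification.* Call a perturbation of $(\theta,F)$ slow if moving the factor undoes its effect on every conditional cdf. The slow perturbations of $F$ alone form a Lie algebra of dimension at most three, whatever the number of factors. A one-factor copula with $\partial_vG\ne0$ has such a perturbation exactly when it is an additive random effect model on some scale (Theorem 1).
2. *Efficiency.* Consider a smooth function of $\theta$ and finitely many values of $F$. Its efficiency bound tends to a positive limit if its derivative in some slow direction is nonzero, and is of exact order $1/m$ otherwise (Theorem 2). For slow and fast functionals, as defined in Section 3.3, a single procedure attains the corresponding rate and gives valid confidence intervals whenever $\min(n,m)\to\infty$. Its variance is optimal in the slow case and, under Assumption 4, arbitrarily close to optimal in the fast case (Theorem 3).
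3. *Fixed sample size.* If there are no slow directions and no global symmetries, then $k+d+2$ vectors suffice to estimate $\theta_o$ and each $F_o(x)$ at rate $\sqrt m$ (Theorem 4).

To our knowledge, existing efficiency theory for copula models keeps the dimension fixed. This includes Bickel et al. (1993), the Gaussian results of Klaassen and Wellner (1997), Hoff et al. (2014) and Segers et al. (2014), and the work of Medovikov et al. (2024) on parametric margins. For large $m$, Hofert et al. (2012) compare estimators by simulation, Fan and Joe (2022) estimate the latent factors, and Gauss and Nagler (2025) study stepwise estimation of vines. These papers do not study efficiency bounds for an unknown margin.

The closest earlier work is Gagliardini and Gouriéroux (2014). They obtain efficiency bounds at two rates for the "micro" and "macro" parameters of parametric factor models; Jiang et al. (2022) obtain two rates in generalized linear mixed models. Our two information forms are analogues of theirs. In those papers the parameter is finite dimensional and its division into fast and slow parts comes with the specification. Here the parameter is infinite dimensional, and finding the division is the main problem. The bound of three rests on a classical theorem of Lie (1880).

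Section 2 introduces the assumptions and the estimator. Section 3 gives the classification and the efficiency results. Section 4 treats fixed $n$, and Section 5 gives examples. Appendix A proves the theorems, and Appendix B verifies the examples.

## 2 The Model and the Estimator

### 2.1 Analytic Factor Copulas

Let $\Theta\subset\mathbb R^d$ be open, with $d=0$ allowed, and let $\mathcal V\subset\mathbb R^k$ be open and connected. Each $G(\cdot\mid v,\theta)$ is a cdf on $(0,1)$ with density $g$, and $\int G(u\mid v,\theta)\pi(v\mid\theta)dv=u$. We write $U_j=F_o(X_j)$. Primes denote derivatives, and an omitted $\theta$ means $\theta_o$.

**Assumption 1.**

(1) $G$ is real analytic on $(0,1)\times\mathcal V\times\Theta$ and $g>0$. The density $\pi$ is positive and continuously differentiable in $(v,\theta)$.

(2) There are disjoint open intervals $\mathcal I_1,\dots,\mathcal I_L\subset(0,1)$ such that
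$$(v,\theta,u)\mapsto\big((G(u_l\mid v,\theta))_{l\le L},\theta,u\big)$$
is an embedding of $\mathcal V\times\Theta\times\prod_l\mathcal I_l$, that is, an immersion and a homeomorphism onto its image. For each such $u$, the law of $(G(u_l\mid V,\theta))_{l\le L}$ under $V\sim\pi(\cdot\mid\theta)$ determines $\theta$.

(3) $F_o$ is an increasing homeomorphism from a known open interval $\mathcal X$ onto $(0,1)$, and $\theta_o$ is interior to a known compact set $\Theta_c\subset\Theta$.

**Assumption 2.** The following are finite and continuous in their arguments:

(1) $\int|\partial_{(v,\theta)}g|^2g^{-1}du$, as a function of $(v,\theta)$;

(2) $E_\theta|\partial_\theta\log g(U_1\mid V,\theta)|^2$ and $E_\theta|\partial_\theta\log\pi(V\mid\theta)|^2$;

(3) $q(u,\theta)=\int(\partial_ug)^2g^{-1}\pi\,dv$.

Assumption 1(2) says that the factor can be read from finitely many values of the conditional cdf, and that $\theta$ is identified. Assumption 2 allows tail dependence and unbounded copula densities. The margin $F_o$ need not have a density.

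### 2.2 The Grouped Likelihood Estimator

Fix a dense sequence of distinct cut points $x_1,x_2,\dots$ in $\mathcal X$. Let $\hat F_i$ be the empirical cdf of the $m$ coordinates of $Z_i$. For an integer $K$, put

$$Y_i=(\hat F_i(x_l))_{l\le K},\qquad \eta=(\theta,u_1,\dots,u_K),\quad u_l=F(x_l),\qquad p(v,\eta)=(G(u_l\mid v,\theta))_{l\le K}.$$

Given $V_i=v$, the vector $Y_i$ consists of cumulative multinomial frequencies with mean $p(v,\eta)$. Integrating over $v$ gives its probability function $L_m(y;\eta)$.

Let $\mathcal E_n$ be the set of $\eta$, with $\theta\in\Theta_c$, under which the cdf of $Y_1$ is uniformly within $n^{-1/4}$ of the empirical cdf of $Y_1,\dots,Y_n$. Define the probability measure

$$\Pi_n(d\eta)\ \propto\ 1\{\eta\in\mathcal E_n\}\prod_{i=1}^nL_m(Y_i;\eta)\,d\eta ,\tag{2}$$

with an arbitrary definition if $\mathcal E_n$ is null.

Throughout, a *functional* $\rho$ is a continuously differentiable function of $\theta$ and finitely many values of $F$, with nonzero gradient at the truth. Examples are a component of $\theta$, a value $F(x)$, and the joint cdf of a fixed number of coordinates at a given point. We list the relevant arguments of $F$ first among the cut points. The estimator $\hat\rho_K$ is the median of $\rho(\eta)$ under $\Pi_n$.

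## 3 Slow Directions and Efficiency of Smooth Functionals

### 3.1 Classification of Slow Directions

A direction is a pair $a=(t,B)$, representing the perturbation $(\theta+\varepsilon t,\,F+\varepsilon B(F))$. If the factor moves by $-\varepsilon w$ at the same time, the conditional cdf changes at the rate

$$D_{a,w}(u,v)=t\cdot\partial_\theta G+B(u)\,g-w\cdot\partial_vG .$$

We call $a$ *slow* at $\theta$ if there is a field $w:\mathcal V\to\mathbb R^k$ with $D_{a,w(v)}(u,v)=0$ for all $(u,v)$. Let $\mathcal S(\theta)$ be the space of slow directions, and let $\mathfrak g(\theta)=\{B:(0,B)\in\mathcal S(\theta)\}$.

**Theorem 1.** Suppose that Assumption 1 holds, and fix $\theta$.

(i) $\mathfrak g(\theta)$ is a Lie algebra of analytic functions under $[B_1,B_2]=B_1B_2'-B_2B_1'$. Moreover,
$$\dim\mathfrak g(\theta)\le\min(k,3),\qquad \dim\mathcal S(\theta)\le d+\min(k,3).$$

(ii) Let $k=1$ and let $\partial_vG$ have no zeros. Then $\mathfrak g(\theta)\ne\{0\}$ if and only if $G(u\mid v,\theta)=\Lambda(\psi(u)-\mu(v))$ for some differentiable $\Lambda,\psi,\mu$.

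**Remark 1:** Part (ii) describes the model $\psi(U_j)=\mu(V)+e_j$, with i.i.d. errors independent of $V$. More generally, by Lie's classification (Olver, 1995, Chapter 2), a nonzero $\mathfrak g(\theta)$ is locally the algebra of translations, of affine maps or of projective maps, away from the common zeros of its elements. Section 5 shows that all three cases occur.

### 3.2 The Efficiency Bound as $m\to\infty$

Let $\mathcal H$ be the space of directions with $B$ absolutely continuous, $B(0)=B(1)=0$, and
$$\|a\|^2=|t|^2+\int_0^1(B'^2+qB^2)\,du<\infty .$$
Put $\ell_a=t\cdot\partial_\theta\log g+B'+B\,\partial_u\log g$. The score of one observed vector in direction $a$ is

$$S_m(a)=E\Big[t\cdot\partial_\theta\log\pi(V)+\sum_{j=1}^m\ell_a(U_j,V)\ \Big|\ U_1,\dots,U_m\Big].$$

Let $I_m(a)=ES_m(a)^2$, and let $\dot\rho(a)$ be the derivative of $\rho$ at the truth. With the convention $0/0=0$, the efficiency bound in dimension $m$ is

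$$\sigma_m^2=\sup_{a\in\mathcal H}\dot\rho(a)^2/I_m(a).$$

This is the bound of Chen et al. (2006, Section 4.1). Under their conditions the score is continuous in $B'\in L^2$, so restricting it to $\mathcal H$ changes nothing.

Two information forms describe the limit. The first applies to a slow direction $a$ with field $w$:

$$\lambda_a=t\cdot\partial_\theta\log\pi-\operatorname{div}(\pi w)/\pi,\qquad I_\infty(a)=E\lambda_a(V)^2 .$$

For the second, let $\|D\|_v^2=\int D'(u)^2/g(u\mid v)\,du$ if $D$ is absolutely continuous and vanishes at $0$ and $1$, and let it be $\infty$ otherwise. Let $\|D\|_{v,K}^2=\sum(\Delta D)^2/\Delta G$. Here the sum is over the $K+1$ cells cut by $F_o(x_1),\dots,F_o(x_K)$, $\Delta$ is the increment over a cell, and $D$ is set to zero at $0$ and $1$. Define

$$J(a)=E\inf_{w\in\mathbb R^k}\|D_{a,w}(\cdot,V)\|_V^2,\qquad J_K(a)=E\min_{w\in\mathbb R^k}\|D_{a,w}(\cdot,V)\|_{V,K}^2 .$$

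The form $J_K$ depends only on the restriction $(t,B(u_1),\dots,B(u_K))\in\mathbb R^{d+K}$ of $a$. Finally, put

$$\sigma_\infty^2=\sup_{a\in\mathcal S(\theta_o)}\frac{\dot\rho(a)^2}{I_\infty(a)},\qquad \kappa^2=\sup_{a\in\mathcal H}\frac{\dot\rho(a)^2}{J(a)},\qquad \kappa_K^2=\sup_{a\in\mathbb R^{d+K}}\frac{\dot\rho(a)^2}{J_K(a)} .$$

**Assumption 3.** On a neighborhood of $\theta_o$, the space $\mathcal S(\theta)$ has a basis $a_1(\theta),\dots,a_s(\theta)$ whose components and fields are continuously differentiable in all arguments. For each nonzero combination $a$ of this basis with constant coefficients:

(1) solutions of $\dot\theta=t(\theta)$, $\dot v=-w(v,\theta)$ exist as long as $\theta$ stays in the neighborhood;

(2) $E_\theta\lambda_a^2$ is finite, positive and continuous in $\theta$;

(3) $a(\theta_o)\in\mathcal H$.

**Assumption 4.** If $B$ is continuous and $J(t,B)<\infty$, then $(t,B)\in\mathcal H$.

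**Theorem 2.** Suppose that Assumptions 1–3 hold, and let $m\to\infty$.

(i) If $\dot\rho$ does not vanish on $\mathcal S(\theta_o)$, then $\sigma_m^2\to\sigma_\infty^2\in(0,\infty)$.

(ii) If $\dot\rho$ vanishes on $\mathcal S(\theta_o)$, then for all large $K$,
$$0<\kappa^2\le\liminf m\sigma_m^2\le\limsup m\sigma_m^2\le\kappa_K^2<\infty .$$
If Assumption 4 also holds, then $\kappa_K^2\downarrow\kappa^2$ and $m\sigma_m^2\to\kappa^2$.

**Discussion of assumptions.** Assumption 3 holds automatically when $\mathcal S(\theta_o)=\{0\}$; see the proof of Lemma A3. Otherwise it says that the symmetries move the law of the factor within a regular parametric family. It excludes, for example, a uniformly distributed additive effect. Assumption 4 is a condition on the tails, and is used only to identify the constant in the fast case.

### 3.3 Asymptotic Normality and Efficiency of $\hat\rho_K$

Call $\rho$ *slow* if $\dot\rho$ does not vanish on $\mathcal S(\theta_o)$. Call it *fast* if its derivative vanishes on $\mathcal S(\theta)$ at all parameter values near the truth. If $\mathcal S(\theta_o)=\{0\}$, every functional is fast. In general, for large $K$, Lemma A3 gives local coordinates for $\eta\in\mathbb R^{d+K}$ of which all but $s\le d+3$ are fast.

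The effective sample size, the variances and the paths through the truth are as follows.

| | $n_*$ | $\tau_K^2$ | $\tau^2$ | Paths $(\theta_\varepsilon,F_\varepsilon)$ |
|---|---|---|---|---|
| slow $\rho$ | $n$ | $\sigma_\infty^2$ | $\sigma_\infty^2$ | $\dot\theta=t(\theta)$, $\dot F=B(F,\theta)$, with $a$ as in Assumption 3 |
| fast $\rho$ | $nm$ | $\kappa_K^2$ | $\kappa^2$ | $(\theta_o+\varepsilon t,\ F_o+\varepsilon B(F_o))$, with $B\in C_c^\infty(0,1)$ |

Along a path, $E_h$ and $\rho_h$ denote the expectation and the value of $\rho$ at $\varepsilon=h/\sqrt{n_*}$.

**Theorem 3.** Suppose that Assumptions 1–3 hold, that $\rho$ is slow or fast, and that $\min(n,m)\to\infty$ in any manner.

(i) For every sufficiently large fixed $K$,
$$\sqrt{n_*}\,(\hat\rho_K-\rho_h)\Rightarrow\mathcal N(0,\tau_K^2)$$
along every path, uniformly for bounded $h$. For $0<b<1/2$, the interval between the $b$ and $1-b$ quantiles of $\rho$ under $\Pi_n$ has limiting coverage $1-2b$.

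(ii) For any estimators $\tilde\rho$ and any bounded, continuous, nondecreasing loss $W$,
$$\sup_{\text{paths}}\ \lim_{M\to\infty}\ \liminf\ \sup_{|h|\le M}E_hW\big(\sqrt{n_*}\,|\tilde\rho-\rho_h|\big)\ \ge\ EW\big(|\mathcal N(0,\tau^2)|\big).$$

Thus $\hat\rho_K$ has the optimal rate in both cases. It is efficient for slow functionals. For fast functionals, under Assumption 4, its loss of efficiency vanishes as $K$ increases, so the lower bound is sharp.

**Remark 2:** The procedure (2) does not need to know which directions are slow. Under Assumption 4, a diagonal argument gives the limit $\mathcal N(0,\kappa^2)$ at the truth when $K\to\infty$ slowly enough. We do not obtain an explicit growth rate for $K$.

## 4 Estimation with a Fixed Sample Size

**Assumption 5.**

(1) $\mathcal S(\theta_o)=\{0\}$.

(2) Let $\theta\in\Theta$ and let $\varphi$ be an increasing bijection of $(0,1)$. Suppose that for each $v$ in a nonempty open set there is a $\tilde v$ with $G(\cdot\mid v,\theta_o)=G(\varphi(\cdot)\mid\tilde v,\theta)$. Then $\theta=\theta_o$ and $\varphi$ is the identity.

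Composing one conditional cdf with the inverse of another removes $F_o$, a device familiar from Athey and Imbens (2006). For $\vartheta=(\theta,v_1,\dots,v_n)$, let

$$Q_i(z;\vartheta)=G\big(G^{-1}(z\mid v_1,\theta)\mid v_i,\theta\big),\qquad \hat d(\vartheta)=\max_{i\ge2}\ \sup_{1/4\le z\le3/4}\big|\hat F_i(\hat F_1^{-1}(z))-Q_i(z;\vartheta)\big| .$$

Fix increasing compact sets $\mathcal V_r$ with union $\mathcal V$. Take the least $r$ for which the minimum of $\hat d$ over $\Theta_c\times\mathcal V_r^n$ is at most $m^{-1/4}$, or $r=1$ if there is none. Let $\hat\vartheta$ be a minimizer over that set, and put $\hat F(x)=G^{-1}(\hat F_1(x)\mid\hat v_1,\hat\theta)$.

**Theorem 4.** Let $n$ be fixed and $m\to\infty$.

(i) Suppose that Assumptions 1 and 5 hold and $n\ge k+d+2$. Then $\hat\theta-\theta_o=O_P(m^{-1/2})$, $\hat F(x)-F_o(x)=O_P(m^{-1/2})$ for each $x$, and $\sup_x|\hat F(x)-F_o(x)|\to0$ in probability.

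(ii) Under Assumptions 1 and 3, no estimator of a slow functional is consistent at all parameter values.

**Remark 3:** In part (i) the copula reveals where the few realized factors lie in their own distribution, so there is no need to average over them. This gain, like the rate $\sqrt{nm}$, relies on correct specification of the copula.

## 5 Examples

Let $\Phi,\phi$ be the standard normal cdf and density, and $T_\nu,f_\nu$ the Student cdf and density.

**Proposition 1.** Assumptions 1–3 hold for the equicorrelated Gaussian copula with $\theta\in(0,1)$ and for the Clayton copula with $\theta>0$. In both, $\dim\mathfrak g=1$, and $\theta$ and every $F(x)$ are slow. In the Gaussian case, with $z=\Phi^{-1}(F_o(x))$,
$$\sigma_\infty^2=2\theta_o^2(1-\theta_o)^2\ \text{ for }\theta,\qquad \sigma_\infty^2=\phi(z)^2\big(\theta_o+\theta_o^2z^2/2\big)\ \text{ for }F(x).$$

**Proposition 2.** The equicorrelated multivariate Student copula with positive correlation has $\dim\mathfrak g=2$. There is a copula satisfying Assumption 1 with $\dim\mathfrak g=3$.

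In the *one-factor Student copula* of Krupskii and Joe (2013), each coordinate is linked to the factor by a bivariate Student copula. Its parameter is $\theta=(r,\nu)\in(0,1)\times(0,\infty)$, and

$$\pi=f_\nu,\qquad G(u\mid v,\theta)=T_{\nu+1}\Big(\frac{T_\nu^{-1}(u)-rv}{\sigma(v)}\Big),\qquad \sigma(v)^2=\frac{(1-r^2)(\nu+v^2)}{\nu+1}.\tag{3}$$

**Proposition 3.** The copula (3) satisfies Assumptions 1–5 at every $\theta_o$. Hence $r$, $\nu$ and every $F(x)$ are fast, and all of them can be estimated at rate $\sqrt m$ from $n=5$ vectors.

The Gaussian copula is the limit of (3) as $\nu\to\infty$. The effective sample size for the margin is therefore $nm$ at every finite $\nu$, but $n$ in the Gaussian model.

## Appendix A. Mathematical Proofs

Constants $c,C>0$ do not depend on $n$ or $m$. We use Pratt's (1960) lemma: dominated convergence remains valid when the dominating functions converge pointwise and their integrals converge to the integral of the limit. In particular, pointwise convergence and convergence of $L^2$ norms imply $L^2$ convergence. Hence a positive, continuously differentiable family of densities with continuous Fisher information has a square root that is continuously differentiable in $L^2$.

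**Proof (Theorem 1).** (i) Let $a$ be slow. Solving $D_{a,w}=0$ for $B$ at a fixed $v_0$ shows that $B$ is analytic and is determined by $(t,w(v_0))$. Solving for $w$ at $L$ points as in Assumption 1(2) shows that $w$ is unique and analytic. Hence $\dim\mathfrak g\le k$. Clearly $\dim\mathcal S\le d+\dim\mathfrak g$.

A function $B$ lies in $\mathfrak g$ exactly when some vector field $B(u)\partial_u-w(v)\cdot\partial_v$ annihilates $G$. The commutator of two such fields has the same form and also annihilates $G$. So $\mathfrak g$ is a Lie algebra.

The remaining step is Lie's argument. Let $e=\dim\mathfrak g\ge2$. The Wronskian of a basis is not identically zero, by analyticity. At a point where it is nonzero, the orders of vanishing of the nonzero elements of $\mathfrak g$ are exactly $0,\dots,e-1$. The bracket of elements of orders $e-2$ and $e-1$ has order exactly $2e-4$. Hence $2e-4\le e-1$, that is, $e\le3$.

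(ii) Let $0\ne B\in\mathfrak g$. Then $w$ has no zeros, since $w(v_0)=0$ would give $B=0$. So $B=w\,\partial_vG/g$ has none either. Define $\psi'=1/B$ and $\mu'=-1/w$. In the coordinates $(\psi,\mu)$, which range over a rectangle, $(\partial_\psi+\partial_\mu)G=0$. Hence $G$ is a function of $\psi-\mu$. Conversely, take $B=1/\psi'$ and $w=-1/\mu'$. □

Let $\mathcal S_K(\eta)$ be the set of $a\in\mathbb R^{d+K}$ such that $\partial_\eta p(v,\eta)a$ lies in the range of $\partial_vp(v,\eta)$ for all $v$. We always take $K$ so large that the true $u_1,\dots,u_K$ meet every $\mathcal I_l$. Then, for $\eta$ near $\eta_o$, the set $\mathcal M_\eta=p(\mathcal V,\eta)$ is an embedded $k$-dimensional manifold. Also $\mathcal S_K(\eta_o)$ is the kernel of $J_K$.

**Lemma A1.** There is a $K_o$ such that, for $K\ge K_o$, restriction maps $\mathcal S(\theta)$ injectively into $\mathcal S_K(\eta)$ for $\eta$ near $\eta_o$, and maps $\mathcal S(\theta_o)$ onto $\mathcal S_K(\eta_o)$.

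**Proof.** The restriction of $a$ determines $w$, because $\partial_vp$ has rank $k$. In turn, $(t,w)$ determines $B$ at every other point. So the restrictions $\mathcal S\to\mathcal S_K$ and $\mathcal S_{K+1}\to\mathcal S_K$ are injective. The dimensions of $\mathcal S_K(\eta_o)$ are thus nonincreasing, and constant from some $K_o$ on.

For $K\ge K_o$, an element of $\mathcal S_K(\eta_o)$ therefore extends to all cut points with the same $(t,w)$. Define $B$ on $(0,1)$ by solving $D_{a,w}(\cdot,v_0)=0$. Then $D_{a,w}=0$ for all $v$ and a dense set of $u$, hence everywhere. □

From now on $K\ge K_o$, and the first $K$ cut points include the arguments of $\rho$.

**Lemma A2.** Let $a$ be as in Assumption 3, and let $(\theta_\varepsilon,\Gamma_\varepsilon v)$ be the flow in Assumption 3(1) started at $(\theta_o,v)$. For small $\varepsilon$, the slow path exists, $F_\varepsilon$ is an increasing homeomorphism onto $(0,1)$, and
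$$G(F_\varepsilon(x)\mid\Gamma_\varepsilon v,\theta_\varepsilon)=G(F_o(x)\mid v,\theta_o).\tag{4}$$
Under $\theta_\varepsilon$, the density $\pi_\varepsilon$ of $\Gamma_\varepsilon^{-1}V$ is differentiable in quadratic mean at $0$, with score $\lambda_a$.

**Proof.** Define $F_\varepsilon$ by (4) at $v=v_0$. It is an increasing homeomorphism. Differentiating and using $D_{a,w}=0$ gives $\dot F_\varepsilon=B(F_\varepsilon,\theta_\varepsilon)$. For any $v$, the derivative of the left side of (4) is then $D_{a,w}=0$. This proves (4).

By Assumption 3(1), $\Gamma_\varepsilon$ is a diffeomorphism of $\mathcal V$, so $\pi_\varepsilon(v)=\pi(\Gamma_\varepsilon v\mid\theta_\varepsilon)\det\partial_v\Gamma_\varepsilon(v)$. Liouville's formula gives
$$\partial_\varepsilon\sqrt{\pi_\varepsilon}=\tfrac12\lambda_a(\Gamma_\varepsilon v,\theta_\varepsilon)\sqrt{\pi_\varepsilon}.\tag{5}$$
The right side is pointwise continuous in $\varepsilon$, and its norm is continuous by Assumption 3(2). It is therefore continuous in $L^2$. □

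By (4), the data along a slow path are obtained from $n$ draws from $\pi_\varepsilon$ by a randomization that does not depend on $\varepsilon$.

**Lemma A3.** There are a splitting $y=(y^1,y^2)\in\mathbb R^k\times\mathbb R^{K-k}$, an open box $O=O^1\times O^2$, an analytic function $\Psi$, and a $C^1$ chart $\eta(\alpha,\beta)$, $(\alpha,\beta)\in\mathbb R^{d+K-s}\times\mathbb R^s$, with $\eta(0,0)=\eta_o$, such that near $\eta_o$:

(a) $\mathcal M_\eta\cap O=\{(y^1,\Psi(y^1,\eta)):y^1\in O^1\}$, and $\Psi(\cdot,\eta(\alpha,\beta))$ does not depend on $\beta$;

(b) $\alpha_r=\Psi_{l_r}(z_r,\eta)-\Psi_{l_r}(z_r,\eta_o)$ for certain points $z_r\in O^1$ and indices $l_r$;

(c) $\eta(\alpha,\beta)$ is reached from $\eta(\alpha,0)$ by following the restriction of $\sum_r\beta_ra_r(\theta)$ for unit time.

**Proof.** Fix $v_0$ and choose $k$ coordinates $p^1$ of $p$ with $\partial_vp^1(v_0,\eta_o)$ invertible. By Assumption 1(2), if $(p(v,\eta),\eta)$ is near $(p(v_0,\eta_o),\eta_o)$, then $v$ is near $v_0$. The inverse function theorem now gives the graph representation in (a).

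Differentiate $p^2=\Psi(p^1,\eta)$. This shows that $\partial_\eta p\,a$ lies in the range of $\partial_vp$ exactly when $\partial_\eta\Psi\,a=0$. The former condition is the vanishing of minors that are analytic in $v$. So it holds for all $v$ if it holds on an open set. Therefore
$$\mathcal S_K(\eta)=\{a:\ \partial_\eta\Psi(y^1,\eta)a=0\text{ for all }y^1\in O^1\}.\tag{6}$$

By Lemma A1 we can choose $d+K-s$ functions as in (b) whose differentials at $\eta_o$ have common kernel $\mathcal S_K(\eta_o)$. If this kernel is zero, it remains zero nearby. Then $\mathcal S(\theta)=\{0\}$ near $\theta_o$, which is Assumption 3 with $s=0$.

Let $\mathcal T$ be a linear complement of $\mathcal S_K(\eta_o)$. The functions $\alpha$ are analytic local coordinates on $\eta_o+\mathcal T$, and this defines $\eta(\alpha,0)$. Define $\eta(\alpha,\beta)$ by (c). Its derivative at the origin is invertible. The flows in (c) are tangent to $\mathcal S_K(\eta)$, so by (6) they preserve $\Psi$ and $\alpha$. □

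Put $\gamma=(\sqrt m\,\alpha,\beta)$, and use the maximum norm for these coordinates. The next lemma gives differentiability in quadratic mean uniformly in $m$. Its last step is the usual passage to a statistic; compare Le Cam and Yang (1988).

**Lemma A4.** Let $V$ have a positive density $\varpi_{\alpha,\beta}$. Given $V=v$, let $X_1,\dots,X_m$ be i.i.d. with a positive density $f_{\alpha,\beta}(\cdot\mid v)$. Suppose these densities and their $\alpha$-derivatives are continuous in $(\alpha,\beta)$, and that:

(a) $f_{0,\beta}=f_{0,0}$, and $\varpi_{0,\beta}$ is differentiable in quadratic mean at $0$ with score $\lambda$;

(b) $i(v,\alpha,\beta)=\int|\partial_\alpha f|^2/f$ and $\int i\,\varpi\,dv$ are finite and continuous in $(\alpha,\beta)$, and $\int|\partial_\alpha\varpi|^2/\varpi$ is bounded.

Let $\Xi_m=\big(m^{-1/2}\sum_j\partial_\alpha\log f_{0,0}(X_j\mid V),\ \lambda(V)\big)$. Then $|\Xi_m|^2$ is uniformly integrable. If $L_\gamma/L_0$ is the likelihood ratio of any statistic $Y$ of $(V,X_1,\dots,X_m)$, then as $m\to\infty$ and $\gamma\to0$,
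$$E\Big(\sqrt{L_\gamma/L_0}-1-\tfrac12\gamma\cdot E[\Xi_m\mid Y]\Big)^2=o(|\gamma|^2).\tag{7}$$

**Proof.** By the central limit theorem given $V$, $\Xi_m$ converges in law. Its second moment is constant and equals that of the limit. This gives uniform integrability.

Let $e=\sqrt f$, so that $R_{\alpha,\beta}=\sqrt\varpi\,e^{\otimes m}$ is the square root of the joint density. Let $\dot e$ be the derivative of $e$ in one coordinate of $\alpha$, and let
$$A=m^{-1/2}\sum_j e\otimes\dots\otimes\dot e\otimes\dots\otimes e ,$$
with $\dot e$ in position $j$. A subscript $0$ refers to the origin.

Fix $v$, and let $m\to\infty$ and $\gamma\to0$. We have $\dot e\perp e$, $\dot e\to\dot e_0$ in $L^2$, and $\|e-e_0\|=O(|\alpha|)=o(m^{-1/2})$. Hence $\|A\|=\|\dot e\|$ and
$$\langle A,A_0\rangle=\langle\dot e,\dot e_0\rangle\langle e,e_0\rangle^{m-1}+(m-1)\langle\dot e,e_0\rangle\langle e,\dot e_0\rangle\langle e,e_0\rangle^{m-2}\to\|\dot e_0\|^2 .$$
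So $\|A-A_0\|\to0$ for each $v$. By (b) and Pratt's lemma, $\sqrt\varpi A-\sqrt{\varpi_0}A_0\to0$ in the joint $L^2$ space.

The $\alpha$-derivative of $\sqrt\varpi$ contributes only $O(m^{-1/2})$ to $m^{-1/2}\partial_\alpha R$. Integrate $\partial_\alpha R$ from $(0,\beta)$ to $(\alpha,\beta)$, and use (a) for $R_{0,\beta}-R_{0,0}$. This gives
$$R_{\alpha,\beta}/R_{0,0}=1+\tfrac12\gamma\cdot\Xi_m+o_{L^2}(|\gamma|).$$

Now $L_\gamma/L_0=E[(R_{\alpha,\beta}/R_{0,0})^2\mid Y]$. Let $\mu_1,\mu_2$ be the first two moments of $\frac12\gamma\cdot\Xi_m$ given $Y$. By the conditional Minkowski inequality, $\sqrt{L_\gamma/L_0}=(1+2\mu_1+\mu_2)^{1/2}+o_{L^2}(|\gamma|)$. Finally,
$$0\le(1+2\mu_1+\mu_2)^{1/2}-1-\mu_1\le\min(\mu_2/2,\,2\sqrt{\mu_2}).$$
The right side is $o_{L^2}(|\gamma|)$, because $\mu_2/|\gamma|^2$ is uniformly integrable. □

As $\min(n,m)\to\infty$, (7) implies local asymptotic normality (LAN) at $\gamma=h/\sqrt n$ whenever the covariance matrix of $E[\Xi_m\mid Y]$ converges. The proof is that of van der Vaart (1998, Theorem 7.2). Uniform integrability supplies the law of large numbers and the Lindeberg condition for the triangular array.

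**Lemma A5.** The grouped model satisfies (7) in the chart of Lemma A3. Its information matrix for $\gamma$ converges to a positive definite block diagonal matrix $\Omega$. The blocks represent $J_K$ on $\mathcal T$ and $I_\infty$ on $\mathcal S(\theta_o)$.

**Proof.** *Step 1.* We show that $E_\eta\sum|\partial_\eta\Delta G|^2/\Delta G$ is finite and continuous. By the Cauchy–Schwarz inequality, the $\theta$-part of the sum is at most $\int|\partial_\theta g|^2g^{-1}du$. If a cell contains an interval $T$ of length $\delta$ with endpoint $u_l$, then
$$g(u_l)\le\delta^{-1}\int_Tg+\int_T|\partial_ug|\le(\Delta G)^{1/2}\Big\{\delta^{-1}+\Big(\int_T(\partial_ug)^2/g\Big)^{1/2}\Big\}.$$
Enlarge $T$ in the last integral to a fixed compact subinterval of $(0,1)$. Assumption 2 and Pratt's lemma give the claim. In particular, $L_m$ is differentiable in $\eta$ under the integral sign.

*Step 2.* Let $\Gamma_\beta$ be the unit-time flow of Lemma A2 for $\sum_r\beta_ra_r$. In Lemma A4, let $f_{\alpha,\beta}$ be the cell probabilities at $(\Gamma_\beta v,\eta(\alpha,\beta))$, and let
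$$\varpi_{\alpha,\beta}(v)=\pi(\Gamma_\beta v\mid\theta(\alpha,\beta))\det\partial_v\Gamma_\beta(v).$$
This change of variables leaves $L_m$ unchanged. Condition (a) follows from (4) and from integrating (5) along rays in $\beta$, with $\lambda=(\lambda_{a_r})_{r\le s}$. Condition (b) follows from Step 1 and Assumption 2(2). So (7) holds. The score for $\gamma$ is $E[\Xi_m\mid Y]+O_{L^2}(m^{-1/2})$.

*Step 3.* We find the limit of $E[\Xi_m\mid Y]$. Write $p=p(V,\eta_o)$. Then $Y\to p$ in probability, and $\lambda(V)$ is a measurable function of $p$. Approximating this function by bounded continuous ones shows that $E[\lambda(V)\mid Y]-\lambda(V)\to0$ in $L^2$.

Let $\zeta=\sqrt m(Y-p)$, with conditional covariance $\Sigma(V)$. Note that $D^\top\Sigma(v)^{-1}D=\|D\|_{v,K}^2$. The component of $\Xi_m$ in a direction $a\in\mathcal T$ is $(\partial_\eta p\,a)^\top\Sigma^{-1}\zeta$. For a field $w\in C_c^\infty$, integration by parts in $v$ gives
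$$E\big[\sqrt m\,(\partial_vp\,w)^\top\Sigma^{-1}\zeta+\operatorname{div}(\pi w)/\pi\ \big|\ Y\big]=0 .$$
Hence $E[(\partial_vp\,w)^\top\Sigma^{-1}\zeta\mid Y]\to0$ in $L^2$. The minimizer $w^*(v)$ in $J_K(a)$ is smooth, and $E\|\partial_vp\,w^*\|_{V,K}^2<\infty$ by Step 1. By truncation, the same convergence holds for $w^*$.

What remains of the component is $N(V)^\top\zeta$, where $N=\Sigma^{-1}(\partial_\eta p\,a-\partial_vp\,w^*)$. The vector $N$ is normal to $\mathcal M_{\eta_o}$. Let $\chi\in C_c^\infty(\mathcal V)$. Since $\mathcal M_{\eta_o}$ is embedded, slice charts and a partition of unity give $R\in C_c^\infty(\mathbb R^K)$ with $R=0$ and $\nabla R=\chi N$ on $\mathcal M_{\eta_o}$. Taylor's formula gives
$$\sqrt m\,R(Y)=\chi(V)N(V)^\top\zeta+O(|\zeta|^2/\sqrt m),$$
and $E|\zeta|^4$ is bounded. Letting $\chi\uparrow1$ shows that the $L^2$ distance from $N^\top\zeta$ to the functions of $Y$ tends to zero.

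So the component of $E[\Xi_m\mid Y]$ is $N^\top\zeta+o_{L^2}(1)$. The variable $N^\top\zeta$ has variance $J_K(a)$ and is uncorrelated with $\lambda(V)$. Positive definiteness follows from the choice of $\mathcal T$ and Assumption 3(2). □

**Proof (Theorem 2).** The set $\mathbb R^d\times C_c^\infty(0,1)$ is dense in $\mathcal H$: replace $B$ by $\operatorname{sign}(B)(|B|-\delta)_+$ and then mollify. Also $E\ell_a^2\le C\|a\|^2$. For smooth compactly supported $B$ we have $D_{a,0}(u,v)=\int_0^u\ell_ag$. By density this holds for every $a\in\mathcal H$ and almost every $v$. Hence $J$ is a bounded quadratic form on $\mathcal H$, and $E[S_m(a)\mid Y]$ is the score of $L_m$ in the restricted direction.

*Upper bounds.* It follows that $\sigma_m^2$ is at most the bound in the grouped model. The gradient of $\rho$ in $\gamma$ is $(m^{-1/2}\partial_\alpha\rho,\partial_\beta\rho)$. Lemma A5 gives $\limsup\sigma_m^2\le\sigma_\infty^2<\infty$. If $\dot\rho$ vanishes on $\mathcal S(\theta_o)$, then $\partial_\beta\rho=0$ at the origin, and $\limsup m\sigma_m^2\le\kappa_K^2<\infty$.

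*Lower bound in (i).* For $a\in\mathcal S(\theta_o)$, Lemma A2 gives $E[S_m(a)\mid Y]=E[\lambda_a\mid Y]$ for every $K$. The variable $S_m(a)$ is symmetric in the $U_j$, and the cut points are dense. Martingale convergence as $K\to\infty$ therefore gives $I_m(a)\le I_\infty(a)$. Thus $\sigma_m^2\ge\sigma_\infty^2>0$.

*Lower bound in (ii).* For $w\in C_c^\infty$, integration by parts in $v$ gives
$$S_m(a)=E\Big[\sum_j(\ell_a-w\cdot\partial_v\log g)(U_j,V)+t\cdot\partial_\theta\log\pi-\frac{\operatorname{div}(\pi w)}{\pi}\ \Big|\ U_1,\dots,U_m\Big].$$
The summands are i.i.d. and centered given $V$. Hence $I_m(a)\le mJ(a,w)+C_{a,w}$, where $J(a,w)=E\|D_{a,w(V)}(\cdot,V)\|_V^2$. By Assumption 2(1), $C_c^\infty$ is dense among the fields with $E(w\cdot\partial_v\log g)^2<\infty$. Therefore
$$\inf_{w\in C_c^\infty}J(a,w)=J(a).\tag{8}$$
This gives $\liminf m\sigma_m^2\ge\kappa^2$. We have $\kappa^2>0$, since $\dot\rho\ne0$ and $J$ is finite on $\mathcal H$.

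*Convergence of $\kappa_K$.* The forms $J_K$ increase with $K$, by the Cauchy–Schwarz inequality. Choose $a_K$ with $J_K(a_K)=1$ and $\dot\rho(a_K)=\kappa_K$. Subtract a slow direction so that the restriction of $a_K$ to the first $K_o$ points lies in a fixed complement of $\mathcal S_{K_o}(\eta_o)$. By Lemma A1, each $J_{K_1}$, $K_1\ge K_o$, is positive definite on the vectors with this property. So every coordinate of $a_K$ is bounded.

A diagonal subsequence converges to some $a=(t,B)$, with $B$ defined on all cut points. It satisfies $J_K(a)\le1$ for all $K$, and $\dot\rho(a)=\lim\kappa_K$. By monotone convergence, $j(v)=\lim_K\min_w\|D_{a,w}\|_{v,K}^2$ has $Ej(V)\le1$.

Where $j(v)<\infty$, the minimizers are bounded, because $\partial_vp$ has rank $k$ already at $K_o$. A limit point $w$ satisfies $\|D_{a,w}\|_{v,K}^2\le j(v)$ for all $K$. The quotients $\Delta D_{a,w}/\Delta G$ then form a martingale that is bounded in $L^2(g\,du)$. So $D_{a,w}(\cdot,v)$ agrees at the cut points with a function $D$ satisfying $\|D\|_v^2\le j(v)$.

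Thus $B$ has a continuous extension with $J(a)\le1$. By Assumption 4, $a\in\mathcal H$, and so $\lim\kappa_K\le\kappa$. □

The fast coordinates $\sqrt m\,\alpha$ range over a set that grows with $m$. The next lemma gives a bound that is integrable over this whole set. This is why no relation between $n$ and $m$ is needed.

**Lemma A6.** There are constants $\delta,c,C>0$ and, for each $M$, events $A_{n,M}$ such that $\limsup P_{\eta_o}(A_{n,M}^c)\le C/M^2$. Moreover, for large $\min(n,m)$,
$$P_\eta(A_{n,M})\le Ce^{-cn|\gamma|^2}\quad\text{whenever }|\eta-\eta_o|\le\delta\text{ and }\sqrt n|\gamma|\ge M .$$

**Proof.** Write $\mathbb P_n$ for the average over $Y_1,\dots,Y_n$.

*Small $\gamma$.* Let $T_m$ be $E[\Xi_m\mid Y]$, truncated at a large constant. By (7), uniform integrability and $\Omega>0$, there are $\delta_1,c_0>0$ with $|E_\gamma T_m-E_0T_m|\ge2c_0|\gamma|$ for $|\gamma|\le\delta_1$ and large $m$. Let
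$$A^{(1)}=\{|\mathbb P_nT_m-E_0T_m|\le c_0M/\sqrt n\}.$$
Its complement has probability at most $C/M^2$ at the truth. Hoeffding's inequality gives the required bound for $M/\sqrt n\le|\gamma|\le\delta_1$.

*Other $\gamma$.* Take $\delta$ so small that $|\beta|\le\delta_1$. It remains to treat $|\gamma|=\sqrt m|\alpha|>\delta_1$. Put $R_r(y)=y^2_{l_r}-\Psi_{l_r}(y^1,\eta_o)$. By Lemma A3, $R_r(p)=\alpha_r+O(|p^1-z_r||\alpha|)$ for $p\in\mathcal M_\eta$ near $(z_r,\Psi(z_r,\eta_o))$. So there is a small ball $O_r$ around that point with
$$|R_r(p)-\alpha_r|\le|\alpha|/2\qquad\text{for }p\in\mathcal M_\eta\cap O_r.\tag{9}$$

Take a smaller concentric ball $O_r^-$ whose boundary is null for the law of $p(V,\eta_o)$, and let $b_r>0$ be its probability under that law. Define $H_{r,\pm}=\{y\in O_r^-:\pm R_r(y)\le0\}$. The function $R_r$ vanishes on $\mathcal M_{\eta_o}\cap O$ and has nonzero gradient. The central limit theorem given $V$ therefore gives $P_{\eta_o}(Y\in H_{r,\pm})\to b_r/2$.

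Given $\eta$, choose $r$ and the sign so that $\pm\alpha_r=|\alpha|$, and write $H=H_{r,\pm}$. If $p\in O_r$ and $Y\in H$, then (9) gives
$$\pm\sqrt m\,\{R_r(Y)-R_r(p)\}\le-\sqrt m|\alpha|/2\le-\delta_1/2 .$$
The multinomial central limit theorem holds uniformly for $p\in O_r$. So for large $m$ this event has conditional probability at most $\frac12-c_1$, with $c_1>0$. Further, $Y-p\to0$ uniformly in probability, and the law of $p(V,\eta)$ is weakly continuous in $\eta$. Hence for small $\delta$, large $m$ and some $0<c_2<\min_rb_r/4$,
$$P_\eta(Y\in H)\le b_r/2-2c_2.\tag{10}$$

Whether or not $p\in O_r$, the event $Y\in H$ forces $|Y-p|\ge c|\alpha|$. Hoeffding's inequality gives
$$P_\eta(Y\in H)\le2Ke^{-c|\gamma|^2}.\tag{11}$$

Let $A^{(2)}$ be the event that $\mathbb P_n(H_{r,\pm})\ge b_r/2-c_2$ for all $r$ and both signs. Its probability at the truth tends to one. By (10), $P_\eta(A^{(2)})\le e^{-2nc_2^2}$, which suffices for $\delta_1<|\gamma|\le C$. By (11), $P_\eta(A^{(2)})\le2^n(2Ke^{-c|\gamma|^2})^{nb_r/4}$ for $|\gamma|>C$, which suffices when $C$ is large. Take $A_{n,M}=A^{(1)}\cap A^{(2)}$. □

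**Proof (Theorem 3).** (i) The uniform distance between the empirical and true cdfs of $Y$ is $O_P(n^{-1/2})$, uniformly in $m$. By (7), $\mathcal E_n$ therefore contains $\{\sqrt n|\gamma|\le M\}$ with probability tending to one.

Next, consider any sequence of $\eta$'s, with $\theta\in\Theta_c$, under which the cdf of $Y$ is within $2n^{-1/4}$ of the true one. Since $E_\eta Y=u$, we have $u\to u_o$. Along a subsequence with $\theta\to\theta^*$, the law of $Y$ tends to that of $p(V,\theta^*,u_o)$ under $\theta^*$. Assumption 1(2) gives $\theta^*=\theta_o$. Hence $\mathcal E_n\subset\{|\eta-\eta_o|\le\delta\}$ with probability tending to one.

We now follow Le Cam's proof of the Bernstein–von Mises theorem; see van der Vaart (1998, Chapter 10). Let $\mathcal L_n(h)$ be the likelihood ratio at $\gamma=h/\sqrt n$. By Lemma A5,
$$\mathcal L_n(h)-\exp(h\cdot\Delta_n-\tfrac12h^\top\Omega h)\to0$$
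in probability, where $\Delta_n\Rightarrow\mathcal N(0,\Omega)$. The variable $\mathcal L_n(h)$ and its limit in law both have mean one, so $\mathcal L_n(h)$ is uniformly integrable. Restrict to $\{|\Delta_n|\le C\}$ and apply Fubini's theorem and dominated convergence. This gives convergence in probability in $L^1(\{|h|\le M\})$.

For the remaining region, Lemma A6 gives
$$E\Big[1_{A_{n,M}}\int_{|h|>M,\ |\eta-\eta_o|\le\delta}\mathcal L_n(h)\,dh\Big]\le C\int_{|h|>M}e^{-c|h|^2}dh .$$
The Jacobian of the chart is continuous and nonzero. So the total variation distance between the law of $h$ under $\Pi_n$ and $\mathcal N(\Omega^{-1}\Delta_n,\Omega^{-1})$ tends to zero in probability.

A fast functional depends locally only on $\alpha$, by Lemma A3(c). Hence in both cases $\sqrt{n_*}\{\rho(\eta)-\rho(\eta_o)\}\to\xi\cdot h$ uniformly on compact sets. Here $\xi=(0,\partial_\beta\rho)$ in the slow case, $\xi=(\partial_\alpha\rho,0)$ in the fast case, and $\xi^\top\Omega^{-1}\xi=\tau_K^2$. The $b$-quantile of the normalized functional under $\Pi_n$ is therefore
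$$\xi^\top\Omega^{-1}\Delta_n+\tau_K\Phi^{-1}(b)+o_P(1).$$
This proves the claims at the truth. Along the paths of Section 3.3, $\sqrt n\gamma$ converges whenever the local path parameter does. Le Cam's third lemma gives the claims along these paths.

(ii) We use the Hájek–Le Cam local asymptotic minimax theorem. In a one-parameter LAN family with information $I$, it gives the stated bound with variance $\dot\rho^2/I$, also for randomized estimators (van der Vaart, 1998, Chapters 8–9).

In the slow case, apply it to $n$ draws from $\pi_\varepsilon$. By Lemma A2 this experiment is at least as informative as the data, and its information is $I_\infty(a)$. Maximize over $a$.

In the fast case, fix $w\in C_c^\infty$. For small $\varepsilon$, the map $v\mapsto v-\varepsilon w(v)$ is a diffeomorphism of $\mathcal V$. Reveal the preimage of each $V_i$ under this map, together with the data. The resulting experiment has the form of Lemma A4, with $\alpha=\varepsilon$, no $\beta$, and
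$$f_\varepsilon(u\mid v)=g\big(u+\varepsilon B(u)\mid v-\varepsilon w(v),\theta_o+\varepsilon t\big)(1+\varepsilon B'(u)),$$
$$\varpi_\varepsilon(v)=\pi\big(v-\varepsilon w(v)\mid\theta_o+\varepsilon t\big)\det(\mathrm{Id}-\varepsilon\,\partial_vw).$$
The square of $\partial_\varepsilon\log f_\varepsilon$ is at most a constant times
$$1+|\partial_\theta\log g|^2+1_{\operatorname{supp}w}|\partial_v\log g|^2+1_{\operatorname{supp}B}(\partial_u\log g)^2,$$
evaluated at the shifted arguments. Also $|\partial_\varepsilon\log\varpi_\varepsilon|\le C(1+|\partial_\theta\log\pi|)$. Assumption 2 and Pratt's lemma give condition (b).

The enlarged experiment is thus LAN at $\varepsilon=h/\sqrt{nm}$, with information $J(a,w)$. By (8) and density, $\dot\rho(a)^2/J(a,w)$ can be made arbitrarily close to $\kappa^2$. □

**Proof (Theorem 4).** (i) Write $\vartheta_o=(\theta_o,V_1,\dots,V_n)$ and $Q=(Q_2,\dots,Q_n)$. By analyticity, an identity for $Q$ or its derivative on $[1/4,3/4]$ extends to $(0,1)$. In Steps 1 and 2 we condition on $V_1=v_1$.

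*Step 1: almost surely, $Q(\cdot;\vartheta)=Q(\cdot;\vartheta_o)$ implies $\vartheta=\vartheta_o$.* The dimension count follows the idea of Sontag (2002). For $\xi=(\tilde\theta,\tilde v_1)$, put $\varphi_\xi=G^{-1}(G(\cdot\mid v_1,\theta_o)\mid\tilde v_1,\tilde\theta)$. The equations read
$$G(\cdot\mid v_i,\theta_o)=G(\varphi_\xi(\cdot)\mid\tilde v_i,\tilde\theta),\qquad i=2,\dots,n.\tag{12}$$

If $\xi=(\theta_o,v_1)$, they imply $\tilde v_i=v_i$. Otherwise $(\tilde\theta,\varphi_\xi)\ne(\theta_o,\mathrm{id})$. By Assumption 5(2), the set $\mathcal A_\xi$ of $v_i$ for which (12) has a solution then has empty interior.

Consider all solutions $(\xi,(v_i,\tilde v_i)_{i\ge2})$ with $\xi\ne(\theta_o,v_1)$. They form the zero set of an analytic function, namely the integrated squared difference of the $Q$'s over $[1/4,3/4]$. Such a set is a countable union of analytic manifolds (Krantz and Parks, 2002, Chapter 6).

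Suppose that its projection to $(v_2,\dots,v_n)$ has positive measure. By Sard's theorem, the projection is a submersion at some point of one of these manifolds. So there is a smooth local selection $\xi(v_2,\dots,v_n)$, which has constant rank on a smaller open set. A level set of this selection is a manifold of codimension at most $k+d$ contained in $\mathcal A_\xi^{n-1}$.

None of its $n-1$ coordinate projections is a submersion at any point, since $\mathcal A_\xi$ has empty interior. Its tangent space therefore lies in a product of $n-1$ proper subspaces. Its codimension is then at least $n-1>k+d$, a contradiction.

*Step 2: almost surely, the derivative of $\vartheta\mapsto Q$ at $\vartheta_o$ is injective.* Suppose that it annihilates $(t,z_1,\dots,z_n)$. Define $B$ by $D_{(t,B),-z_1}(\cdot,v_1)=0$. Then $D_{(t,B),-z_i}(\cdot,V_i)=0$ for every $i$.

For a fixed $(t,z_1)\ne0$, the direction $(t,B)$ is nonzero, and so is not slow by Assumption 5(1). The set of $v$ at which $D_{(t,B),w}(\cdot,v)=0$ is solvable in $w$ is thus a proper analytic subset of $\mathcal V$, and is null. Hence each of $V_2,V_3,\dots$ almost surely lowers the dimension of the space of admissible $(t,z_1)$, until that space is zero. At most $k+d$ steps are needed. Once $(t,z_1)=0$, all $z_i$ vanish by Assumption 1(2).

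*Step 3.* Condition on all the $V_i$, and let $d_o(\vartheta)$ be the uniform distance on $[1/4,3/4]$ between $Q(\cdot;\vartheta)$ and $Q(\cdot;\vartheta_o)$. By Steps 1 and 2, $d_o(\vartheta)\ge c|\vartheta-\vartheta_o|$ on each compact set, where $c>0$ depends on the set and on the $V_i$.

The Dvoretzky–Kiefer–Wolfowitz inequality and the local Lipschitz property of $Q_i$ give $\hat d(\vartheta_o)=O_P(m^{-1/2})$. Also $|\hat d-d_o|\le\hat d(\vartheta_o)$. With probability tending to one, the selected $r$ is therefore the least one for which $\mathcal V_r$ contains all the $V_i$. On that event $d_o(\hat\vartheta)\le2\hat d(\vartheta_o)$, so $\hat\vartheta-\vartheta_o=O_P(m^{-1/2})$.

The rate for $\hat F(x)$ follows from the smoothness of $G^{-1}$. Uniform consistency follows from monotonicity and the continuity of $F_o$.

(ii) Choose a slow path and a small $\varepsilon$ at which $\rho$ differs from its true value. By Lemma A2, the total variation distance between the two laws of the data is at most that between $\pi_\varepsilon^{\otimes n}$ and $\pi^{\otimes n}$. The latter is less than one and does not depend on $m$. No estimator can be consistent at both points. □

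## Appendix B. Verification of the Examples

**Proof (Proposition 1).** For the Gaussian copula, take $\pi=\phi$ and $G=\Phi((z-\sqrt\theta v)/\sqrt{1-\theta})$, with $z=\Phi^{-1}(u)$. Assumption 1 holds with $L=1$, since $\Phi^{-1}(G)$ is affine in $v$ with variance $\theta/(1-\theta)$. The scores are polynomials in $(z,v)$, and $q=\theta/\{(1-\theta)\phi(z)^2\}$. This gives Assumption 2.

Direct substitution gives the slow directions
$$B=\phi(z)\Big(b-\frac{tz}{2(1-\theta)}\Big),\qquad w=\frac{tv}{2\theta(1-\theta)}-\frac b{\sqrt\theta},\qquad (t,b)\in\mathbb R^2 .$$
By Theorem 1 there are no others. They lie in $\mathcal H$, and their fields are affine, so the flows exist. Further,
$$I_\infty=\frac{t^2}{2\theta^2(1-\theta)^2}+\frac{b^2}{\theta}.$$
This gives Assumption 3 and the two formulas.

For the Clayton copula, $V$ is gamma with shape $1/\theta$, and $G=\exp\{-v(u^{-\theta}-1)\}$. Again $L=1$, and the shape parameter of $-\log G$ determines $\theta$. The variable $e=V(U^{-\theta}-1)$ is standard exponential and independent of $V$. We have
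$$\partial_v\log g=(1-e)/V,\qquad\partial_\theta\log g=\{1-(V+e-1)\log(1+e/V)\}/\theta,\qquad q=\theta(1+\theta)/u^2 .$$
This gives Assumption 2.

A basis of slow directions is $(1,-u\log u/\theta)$, with $w=0$, and $(0,-u(1-u^\theta)/\theta)$, with $w=v$. Both lie in $\mathcal H$. Their latent scores are nonzero multiples of the gamma shape and scale scores. This gives Assumption 3. □

**Proof (Proposition 2).** For the multivariate Student copula, $G=\Phi((T_\nu^{-1}(u)-v_1)/v_2)$ with $v\in\mathbb R\times(0,\infty)$. Translations and dilations of $T_\nu^{-1}(u)$ are slow, and $\dim\mathfrak g\le k=2$.

For dimension three, let $v=(b,\zeta)$, with $b$ standard normal and $\zeta$ independent and uniform on the complex unit disc. Put
$$M_v(y)=b+y+2\arg(1-\zeta e^{-iy}).$$
These are the lifts to $\mathbb R$ of the Möbius maps of the circle, and they form a group. The cdf
$$H(y)=E\Phi(M_V(y))=E\Phi\big(\{y+2\arg(1-\zeta)\}/\sqrt2\big)$$
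is analytic with $H'>0$. Set $G(u\mid v)=\Phi(M_v(H^{-1}(u)))$.

The values of $M_v$ at three points within one period determine $v$ smoothly, so Assumption 1 holds. By the group property, the generators $\partial_y$, $\sin y\,\partial_y$ and $\cos y\,\partial_y$ are slow. □

**Proof (Proposition 3).** Write $y=T_\nu^{-1}(u)$, $z=(y-rv)/\sigma(v)$ and $\psi_\nu=f_\nu'/f_\nu$. Under the model, $z$ is independent of $V$ and has density $f_{\nu+1}$.

*Assumption 1.* Two values $p_1<p_2$ of $G$ determine $\sigma(v)$, and then $v$, smoothly. We have $p_2-p_1\asymp(1+|v|)^{-1}$, so $P(p_2-p_1<\delta)\asymp\delta^\nu$ as $\delta\to0$. This identifies $\nu$. As $p_2-p_1\to0$, the limit points of $p_1$ are $T_{\nu+1}(\pm r\sqrt{(\nu+1)/(1-r^2)})$. This identifies $r$.

*Assumption 2.* We have $\log g=\log f_{\nu+1}(z)-\log\sigma-\log f_\nu(y)$. Locally uniformly in $\theta$,
$$|\psi_{\nu+1}(z)|\le\frac C{1+|z|},\qquad 1+|y|\le C\sigma(1+|z|),\qquad|\partial_\nu y|\le C|y|\log(2+|y|).$$
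It follows that
$$|\partial_v\log g|\le C,\qquad|\partial_\theta\log g|+|\partial_\theta\log\pi|\le C\log\{(2+|v|)(2+|z|)\},\qquad|\partial_u\log g|\le\frac C{u(1-u)} .$$
Dominated convergence gives Assumption 2, with $q\le C/\{u(1-u)\}^2$.

*An auxiliary fact.* Suppose that $\chi$ is continuous on $\mathbb R$ and that $\sigma(v)\chi(rv+\sigma(v)z)$ does not depend on $v$, for all $z$ and all $v$ in an open set. Then $\chi=0$. Indeed, two values of $v$ with different $\sigma(v)$ give $\chi(y)=b\,\chi(Ay)$, where $A$ is affine with slope $b\in(0,1)$. Iterating gives $\chi(y)=b^j\chi(A^jy)\to0$.

*Assumption 5(1).* Let $(t_r,t_\nu,B)$ be slow. Put $h(y)=B(u)/f_\nu(y)+t_\nu\partial_\nu y$ and $A(z)=\partial_\nu T_{\nu+1}(z)/f_{\nu+1}(z)$. Dividing $D_{a,w}=0$ by $f_{\nu+1}(z)$ shows that $t_\nu A(z)+h(rv+\sigma z)/\sigma$ is affine in $z$. Hence
$$t_\nu A''(z)+\sigma h''(rv+\sigma z)=0 .$$
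The auxiliary fact gives $h(y)=c_0+c_1y$. Since $A(z)\sim z\log z/(\nu+1)$ as $z\to\infty$, it follows that $t_\nu=0$.

Now compare the coefficients of $1$ and $z$ in $D_{a,w}=0$, and eliminate $w$. This gives, for all $v$,
$$r\Big(c_1+\frac{rt_r}{1-r^2}\Big)(\nu+v^2)=c_0v+(c_1r-t_r)v^2 .$$
So $c_1=-rt_r/(1-r^2)$, $c_0=0$ and $c_1r=t_r$. All three constants vanish, and $B=0$.

*Assumption 5(2).* Let the other parameter be $(\tilde r,\tilde\nu)$. Put $\tilde\varphi=T_{\tilde\nu}^{-1}\circ\varphi\circ T_\nu$ and $\omega=T_{\tilde\nu+1}^{-1}\circ T_{\nu+1}$. The hypothesis reads
$$\tilde\varphi(rv+\sigma(v)z)=\tilde r\tilde v+\tilde\sigma(\tilde v)\,\omega(z).$$
So $\tilde\varphi$ is smooth, and $\sigma(v)(\tilde\varphi''/\tilde\varphi')(rv+\sigma(v)z)=\omega''(z)/\omega'(z)$. By the auxiliary fact, $\tilde\varphi(y)=c_0+c_1y$ and $\omega$ is affine. Comparing tails gives $\tilde\nu=\nu$, so $\omega$ is the identity.

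Then $\tilde r\tilde v=c_0+c_1rv$ and $\tilde\sigma(\tilde v)=c_1\sigma(v)$. Hence, on an interval of $v$,
$$c_1^2(1-r^2)(\nu+v^2)=(1-\tilde r^2)\{\nu+(c_0+c_1rv)^2/\tilde r^2\}.$$
The coefficients of $v$, $v^2$ and $1$ give in turn $c_0=0$, $\tilde r=r$ and $c_1=1$.

*Assumption 4.* Since $J(t,0)<\infty$, we may take $t=0$. With $h=B/f_\nu$,
$$D_{a,w}=f_{\nu+1}(z)\,e(z),\qquad e(z)=\{h(rv+\sigma z)+w(r+\sigma'z)\}/\sigma .$$
If $\|D_{a,w}\|_v<\infty$, then $h$ is locally absolutely continuous and $\|D_{a,w}\|_v^2=E(e'+\psi_{\nu+1}e)^2$, where the expectation is over $z$.

Apply Hardy's inequality on the scale $T_{\nu+1}(z)$, and use $|\psi_{\nu+1}|\le Cf_{\nu+1}/\{T_{\nu+1}(1-T_{\nu+1})\}$. This gives $E(\psi_{\nu+1}e)^2\le C\|D_{a,w}\|_v^2$, and hence $Ee'^2\le C\|D_{a,w}\|_v^2$. Since $e'-h'(y)$ is constant in $z$,
$$E\,\mathrm{Var}\{h'(y)\mid V\}\le CJ(a)<\infty.\tag{13}$$

The Markov kernel $v\mapsto y=rv+\sigma(v)z$ is reversible with respect to $f_\nu$. It is also geometrically ergodic; compare Chen, Wu and Yi (2009). To see this, let $b=\lim_{|v|\to\infty}\sigma(v)/|v|$. The variables $y$ and $V$ have the same law, so Fatou's lemma applied to their tails gives $E|r+bz|^\nu\le1$. By Jensen's inequality, $E|r+bz|^{\nu/2}<1$. Thus $1+|v|^{\nu/2}$ satisfies a geometric drift condition outside a compact set. Compact sets are small, because the transition density is positive and continuous. Geometric ergodicity follows (Meyn and Tweedie, 1993, Theorem 15.0.1).

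A reversible geometrically ergodic kernel has norm less than one on centered $L^2$ (Roberts and Rosenthal, 1997). Therefore $\mathrm{Var}\,\chi(y)\le CE\,\mathrm{Var}\{\chi(y)\mid V\}$ for bounded $\chi$. Applying this to truncations of $h'$ and using (13) gives $h'\in L^2(f_\nu)$.

Hardy's inequality with a power weight then gives $h/(1+|y|)\in L^2(f_\nu)$. Hence $B'=h'+\psi_\nu h$ and $B/\{u(1-u)\}$ both lie in $L^2(0,1)$. This implies $(0,B)\in\mathcal H$. □
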